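# THE SUBGRADIENTS THAT NO MOLLIFIER AVOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mollifier subgradients of a locally Lipschitz function depend on the mollifiers, and their union over all choices is Clarke's set. We study their intersection. For a semismooth function of two variables, it consists exactly of the limiting subgradients, the limiting supergradients and the slopes at which the function has a saddle. No smooth uniform approximation avoids these vectors, so in this setting convolution can discard any false stationary point that another smoothing can discard. The mollifier depends on the function and the point, and is built from a skewed Cauchy density on a line. In three or more variables convolution is strictly weaker. We exhibit a piecewise linear function that has smooth approximations with gradients bounded away from zero, although every one of its averaged functions has local minimizers.

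**Keywords:** averaged functions, mollifier subgradients, derivative containers, semismooth functions, false stationary points.

## 1. Introduction

When a nonsmooth function $f$ is minimized by way of smooth approximations, the points at which the procedure may come to rest are determined by the limits of their gradients. Ermoliev, Norkin and Wets [4] studied these limits for averaged functions, the convolutions of $f$ with a sequence $\psi$ of mollifiers, and obtained the set $\partial_\psi f(x)$ of mollifier subgradients. They showed that $0\in\partial_\psi f(x)$ is necessary for a local minimum, observed that the set depends on $\psi$, and formed the union over all $\psi$. For locally Lipschitz functions, the only ones considered here, this union is Clarke's set $\partial_Cf(x)$.

Since the optimality condition holds for every $\psi$, however, its strongest form involves the *intersection* of the sets $\partial_\psi f(x)$. A point satisfying this stronger condition looks stationary whatever the mollifiers. What is the intersection? The question has a natural benchmark. By [4, proposition 4.8], mollifier subgradients are a special case of those that Warga [12] derives from arbitrary smooth uniform approximations. An arbitrary approximation can be shaped freely near a kink, whereas an averaged function is only a mixture of translates of $f$. Is anything lost by this restriction?

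The earlier work we know of gives bounds. The gradient consistency results of Rockafellar and Wets [9, theorem 9.67], Burke, Hoheisel and Kanzow [2] and Le [6] compare limits of gradients with Clarke's set. Schechtman [10] describes the stratified structure of these limits for definable approximations. From below, every Warga set contains the limiting subgradients and supergradients, see Mordukhovich [8, chapter 2]. The closest work is that of Vichery [11], whose homological subdifferential also detects saddles and persists under uniform approximation. None of these results decides when a given vector can be avoided by a convolution.

We show that for semismooth functions of two variables nothing is lost, and we give a formula for the intersection (theorem 4.3). Both restrictions are needed. Something is lost for a piecewise linear function of three or more variables (theorem 5.3). A whole ball of vectors can be lost for a semismooth function of three variables, or for a function of two variables that is not semismooth (theorem 5.4).

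Section 2 contains the definitions and the lower bound. Section 3 reduces the avoidance of a vector to a question about the directional derivative, and locates the boundary of the intersection for positively homogeneous functions in any dimension. Section 4 constructs the mollifiers that yield the planar formula. Section 5 gives the counterexamples, and section 6 the consequences for minimization procedures.

## 2. Unavoidable subgradients

Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, $\mathbb B$ is the closed unit ball, and assertions about $\nabla f$ refer to the points where it exists. A *density* is a probability density on $\mathbb R^n$, and a *mollifier* is a density with bounded support. In a *mollifier sequence* $\psi=\{\psi^\nu\}$, the support of $\psi^\nu$ lies in $\rho_\nu\mathbb B$ with $\rho_\nu\to0$. Examples are the *dilations* $\theta_\nu^{-n}\varphi(\cdot/\theta_\nu)$, $\theta_\nu\downarrow0$, of one mollifier $\varphi$. The averaged functions $f\star\psi^\nu$ are of class $C^1$, with gradients $\nabla f\star\psi^\nu$.

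**2.1. Definition.** *A smoothing of $f$ at $x$ is a sequence $W=\{f^k\}$ of $C^1$ functions converging to $f$ uniformly near $x$. The set $\partial_Wf(x)$ consists of the cluster points of the sequences $\nabla f^k(x^k)$ with $x^k\to x$. When $W=\{f\star\psi^\nu\}$ it is denoted by $\partial_\psi f(x)$. We put*
$$\partial_{\rm mol}f(x):=\bigcap_\psi\partial_\psi f(x),\qquad \partial_{\rm sm}f(x):=\bigcap_W\partial_Wf(x),$$
*where $\psi$ ranges over all mollifier sequences and $W$ over all smoothings.*

All these sets are closed, and $\partial_{\rm sm}f(x)\subset\partial_{\rm mol}f(x)\subset\partial_Cf(x)$. One has $g\notin\partial_Wf(x)$ if and only if there are $\varepsilon,r>0$ such that
$$|\nabla f^k-g|\ge\varepsilon\quad\text{on }x+r\mathbb B\text{ for all large }k.\tag{2.1}$$

Let $\partial f(x)$ be the set of limiting subgradients [9, chapter 8], and let
$$\partial^0f(x):=\partial f(x)\cup\big(-\partial(-f)(x)\big).$$
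The mapping $\partial^0f$ has closed graph, and $\partial^0 f(y)$ contains $\nabla f(y)$ when the latter exists.

**2.2. Definition.** *The function $f$ is semismooth at $x$ if the directional derivative $h=f'(x;\cdot)$ exists and*
$$\langle\nabla f(x+y),y\rangle=h(y)+o(|y|)\quad\text{as }y\to0 .$$
*If moreover $n=2$, a vector $g$ is a saddle slope, written $g\in Sf(x)$, if there are unit vectors $u_1,u_2,u_3,u_4$ in cyclic order such that $h-\langle g,\cdot\rangle$ is negative at $u_1,u_3$ and positive at $u_2,u_4$.*

Semismoothness is due to Mifflin [7]. It holds for convex functions, piecewise smooth functions and locally Lipschitz semialgebraic functions [1]. By Euler's identity, it also holds at the origin for positively homogeneous Lipschitz functions. The function $h$ is itself positively homogeneous and Lipschitz, and $f(x+y)=f(x)+h(y)+o(|y|)$.

The following bound is essentially known, cf. [8] and [11, proposition 4.4]. We include a direct proof.

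**2.3. Proposition.** *One has $\partial^0f(x)\subset\partial_{\rm sm}f(x)$. If $n=2$ and $f$ is semismooth at $x$, then also $Sf(x)\subset\partial_{\rm sm}f(x)$.*

**Proof.** Suppose that (2.1) holds. We may take $x=0$, $f(0)=0$ and $g=0$.

Let $\gamma$ be a regular subgradient of $f$ at a point $y$ with $|y|<r$. By [9, proposition 8.5], there is a $C^1$ function $\phi$ with $\nabla\phi(y)=\gamma$ such that $f-\phi$ has a strict local minimum at $y$. The functions $f^k-\phi$ then have local minimizers $y^k\to y$. Hence $\nabla f^k(y^k)\to\gamma$ and $|\gamma|\ge\varepsilon$. Thus $0\notin\partial f(0)$, and the same argument applies to $-f$.

For saddles we use the usual mountain pass deformation. Suppose that $0\in Sf(0)$. After decreasing $r$, there is $c>0$ such that $f(y)\le-c|y|$ on the path $P=[ru_1,0]\cup[0,ru_3]$, and $f\ge0$ on $Q=[ru_2,0]\cup[0,ru_4]$. Put $\delta_k=\sup_{r\mathbb B}|f^k-f|$.

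By smoothing and cutting off $-\nabla f^k/|\nabla f^k|$, we obtain a smooth vector field $X$ supported in the interior of $r\mathbb B$. It satisfies $|X|\le1$ and $\langle\nabla f^k,X\rangle\le0$ throughout, and $\langle\nabla f^k,X\rangle\le-\varepsilon/2$ on $(r/2)\mathbb B$. Let $P$ flow along $X$ for a time $r/4$. Treating separately the points that start inside and outside $(r/4)\mathbb B$, we find on the new path that
$$f^k\le\delta_k-r\min\{\varepsilon/8,\,c/4\}.$$
This path joins $ru_1$ to $ru_3$ within $r\mathbb B$, so it meets $Q$, where $f^k\ge-\delta_k$. This is impossible for large $k$. □

## 3. Dilated mollifiers

In this section $f$ is semismooth at $x$, $h=f'(x;\cdot)$, and $L$ is a Lipschitz constant for $f$ near $x$, hence for $h$.

**3.1. Definition.** *For a unit vector $u$, let $\Gamma_u$ be the convex hull of the limits of $\nabla f(x+y)$ as $y\to0$ and $y/|y|\to u$. Put $\Gamma=\Gamma f(x):=\bigcup_u\Gamma_u$.*

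The mapping $u\mapsto\Gamma_u$ is bounded and has closed graph, so $\Gamma$ is compact. By semismoothness, $\Gamma_u$ lies in the hyperplane $\langle\cdot,u\rangle=h(u)$. For piecewise linear $f$, the set $\Gamma$ is therefore a finite union of polytopes of dimension less than $n$.

Given $u$ and $\varepsilon>0$, there are an open convex cone $C\ni u$ and $r>0$ such that
$$\nabla f(x+\cdot)\in\Gamma_u+\varepsilon\mathbb B\ \text{ on }C\cap r\mathbb B,\qquad \nabla h\in\Gamma_u+\varepsilon\mathbb B\ \text{ on }C.\tag{3.1}$$
The first assertion follows from the definition. For the second, note that $[f(x+\theta\,\cdot)-f(x)]/\theta\to h$ locally uniformly, and that having gradients in a given compact convex set is preserved under such limits.

**3.2. Lemma.** *For each $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. If a density $\varphi$ has mass at least $1-\varepsilon$ in $T\mathbb B$, then*
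$$\operatorname{dist}\big((\nabla h\star\varphi)(y),\Gamma\big)\le(1+2L)\varepsilon\quad\text{for }|y|\ge T/\delta .$$

**Proof.** The cones in (3.1) cover the unit sphere. Hence there is $\delta>0$ such that each ball $y+\delta|y|\mathbb B$, $y\neq0$, lies in one of them. For $|y|\ge T/\delta$, the $\varphi$-average of $\nabla h(y-\cdot)$ over $T\mathbb B$ then lies in one of the convex sets $\Gamma_u+\varepsilon\mathbb B$. The remaining mass changes this average by at most $2L\varepsilon$. □

Let us say that a density $\varphi$ *misses* $g$ if the continuous function $\nabla h\star\varphi$ never takes the value $g$. If in addition $g\notin\Gamma$, the lemma shows that this function is bounded away from $g$.

**3.3. Proposition.** *Let $f$ be semismooth at $x$ and let $g\notin\Gamma f(x)$.*

(i) *If some density misses $g$, there is a $C^\infty$ mollifier whose dilations $\psi$ satisfy $g\notin\partial_\psi f(x)$.*

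(ii) *If $f=h$, $x=0$ and $g\notin\partial_{\rm mol}h(0)$, then some density misses $g$.*

**Proof.** (i) Take $x=0$ and $f(0)=0$. Since $|\nabla h\star\varphi-\nabla h\star\varphi'|\le L\|\varphi-\varphi'\|_1$, some $C^\infty$ mollifier $\varphi$ misses $g$. For its dilations and $y^\nu\to0$,
$$\nabla(f\star\psi^\nu)(y^\nu)=\int\theta_\nu^{-1}f(\theta_\nu z)\,\nabla\varphi(y^\nu/\theta_\nu-z)\,dz .$$
Along a subsequence on which $y^\nu/\theta_\nu\to y$, this tends to $(\nabla h\star\varphi)(y)\ne g$. Along a subsequence on which $|y^\nu|/\theta_\nu\to\infty$ and $y^\nu/|y^\nu|\to u$, its cluster points lie in $\Gamma_u$ by (3.1). So $g$ is not a cluster point.

(ii) Choose $\psi$ with $g\notin\partial_\psi h(0)$. For large $\nu$, the function $\nabla h\star\psi^\nu$ omits $g$ on a fixed ball $r\mathbb B$ by (2.1), and outside it by lemma 3.2 with $T=\rho_\nu$. □

Mixing densities of very different sizes allows one to move a missed vector, as long as it stays away from $\Gamma$.

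**3.4. Theorem.** *If $h:\mathbb R^n\to\mathbb R$ is Lipschitz and positively homogeneous, the boundary of $\partial_{\rm mol}h(0)$ lies in $\Gamma h(0)$. Thus each component of $\mathbb R^n\setminus\Gamma h(0)$ is either contained in $\partial_{\rm mol}h(0)$ or disjoint from it.*

**Proof.** Suppose that $g^*$ is a boundary point with $d:=\operatorname{dist}(g^*,\Gamma)>0$. Then $g^*\in\partial_{\rm mol}h(0)\subset D:=\partial_Ch(0)$. We find a density that misses $g^*$, contradicting proposition 3.3(i).

Assume first that $g^*\notin\operatorname{int}D$. There is a unit vector $e$ with $\langle\nabla h-g^*,e\rangle\ge0$. If equality held almost everywhere, $\nabla h$ would be invariant under translations along $e$. By homogeneity all its values would belong to $\Gamma_e$, and then $g^*\in D\subset\Gamma_e$. So the inequality is strict on a set of positive measure, and any everywhere positive density misses $g^*$.

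Assume now that $g^*\in\operatorname{int}D$. Fix $w\in(0,1/2)$ with $2Lw<d/8$. Choose $g\notin\partial_{\rm mol}h(0)$ so close to $g^*$ that $|g-g^*|<d/2$ and
$$\gamma:=g+(g^*-g)/w\in\operatorname{int}D .$$
By proposition 3.3(ii) and lemma 3.2, there are a density $\varphi$ and $\varepsilon,R>0$ such that $|\nabla h\star\varphi-g|$ is at least $\varepsilon$ everywhere and at least $d/4$ outside $R\mathbb B$.

As $\chi$ ranges over the densities, the vectors $(\nabla h\star\chi)(0)$ form a convex set with the same support function as $D$. Hence one of them equals $\gamma$. Since $\nabla h$ is homogeneous of degree zero, dilating this $\chi$ by a large factor gives $|\nabla h\star\chi-\gamma|<\varepsilon$ on $R\mathbb B$. Now
$$\nabla h\star\big((1-w)\varphi+w\chi\big)-g^*=(1-w)(\nabla h\star\varphi-g)+w(\nabla h\star\chi-\gamma).$$
The first term on the right is longer than the second, both inside and outside $R\mathbb B$. So the mixture misses $g^*$. □

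**3.5. Corollary.** *If $f$ is semismooth at $x$, then $\partial_{\rm mol}f(x)$ does not meet any unbounded component of $\mathbb R^n\setminus\Gamma f(x)$.*

**Proof.** By (3.1), $\Gamma h(0)\subset\Gamma f(x)$. The theorem shows that such a component is disjoint from the bounded set $\partial_{\rm mol}h(0)$. Apply proposition 3.3(ii) to $h$, and then proposition 3.3(i) to $f$. □

## 4. Mollifiers concentrated near a line

To reach vectors in the bounded components we need another construction. We average along a line, with a density for which two components of the averaged gradient become moments of $h$ against a positive weight. A function with only one change of sign cannot annihilate both moments. This last step is the classical argument for Chebyshev systems, and it recalls Choquet's proof of the Radó–Kneser–Choquet theorem [3].

**4.1. Theorem.** *Let $f:\mathbb R^n\to\mathbb R$ be semismooth at $x$, and let $g\notin\Gamma f(x)$. Suppose there is a vector $e$ such that, for every $y\in\mathbb R^n$, the function*
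$$\tau\mapsto f'(x;y+\tau e)-\langle g,y+\tau e\rangle$$
*has exactly one zero, and is negative before it and positive after it. Then there is a $C^\infty$ mollifier whose dilations $\psi$ satisfy $g\notin\partial_\psi f(x)$.*

No monotonicity in $\tau$ is assumed.

**Proof.** Subtracting a linear function, we take $g=0$. The case $y=0$ shows that $\alpha:=h(e)$ and $\beta:=-h(-e)$ are positive. Put
$$\kappa=\frac{\sqrt\alpha-\sqrt\beta}{\sqrt\alpha+\sqrt\beta},\qquad q(\tau)=\sqrt{1+\tau^2}+\kappa\tau,\qquad m=\frac c{q^2},$$
where $c$ makes $m$ a probability density on $\mathbb R$. For $\kappa=0$ it is the Cauchy density. Put also
$$w(\tau)=\frac{2c}{q(\tau)^3\sqrt{1+\tau^2}},\qquad \lambda(\tau)=\tau+\kappa\sqrt{1+\tau^2}.$$
The function $w$ is positive and $O(\tau^{-4})$, and $\lambda$ is strictly increasing since $|\kappa|<1$. Differentiation gives
$$-m'=\lambda w,\qquad 2m+\tau m'=w.\tag{4.1}$$

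For almost every $y$, the function $h$ is differentiable at $y+\tau e$ for almost every $\tau$. For these $y$ define
$$V(y)=\int\nabla h(y+\tau e)\,m(\tau)\,d\tau,\qquad k(\tau)=h(y+\tau e).$$
We have $\langle\nabla h(y+\tau e),e\rangle=k'(\tau)$ and, by Euler's identity, $\langle\nabla h(y+\tau e),y\rangle=k(\tau)-\tau k'(\tau)$.

The product $km$ vanishes at infinity. The product $\tau km$ tends to $c\alpha/(1+\kappa)^2$ at $+\infty$ and to $c\beta/(1-\kappa)^2$ at $-\infty$, and these limits are equal by the choice of $\kappa$. Integrating by parts therefore leaves no boundary terms, and (4.1) yields
$$\langle V(y),e\rangle=\int k\lambda w\,d\tau,\qquad \langle V(y),y\rangle=\int kw\,d\tau .\tag{4.2}$$

Fix any $y^0\in\mathbb R^n$, let $\tau_0$ be the zero of $\tau\mapsto h(y^0+\tau e)$, and put $\lambda_0=\lambda(\tau_0)$. The function
$$I(y)=\int h(y+\tau e)\,\big(\lambda(\tau)-\lambda_0\big)\,w(\tau)\,d\tau$$
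is continuous. At $y^0$ its integrand is positive for all $\tau\ne\tau_0$, so $I(y^0)>0$. With $v=e-\lambda_0y^0$, (4.2) gives
$$\langle V(y),v\rangle=I(y)+\lambda_0\langle V(y),y-y^0\rangle .$$
Since $|V|\le L$, we conclude that $\langle V,v\rangle>0$ almost everywhere on a neighborhood of $y^0$.

Let $\eta$ be a mollifier supported in $\rho\mathbb B$, $\rho\le1$, and consider the density $\varphi(z)=\int\eta(z+\tau e)m(\tau)\,d\tau$. Then $\nabla h\star\varphi=V\star\eta$. By lemma 3.2, this function does not vanish outside a ball $R\mathbb B$ that is independent of $\eta$. If $\rho$ is small enough, each ball of radius $\rho$ centered in $R\mathbb B$ lies in one of the neighborhoods just found, so $V\star\eta$ does not vanish on $R\mathbb B$ either. Thus $\varphi$ misses $0$, and proposition 3.3(i) completes the proof. □

In the plane, the hypotheses of this theorem hold whenever proposition 2.3 does not forbid its conclusion.

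**4.2. Lemma.** *Let $f:\mathbb R^2\to\mathbb R$ be semismooth at $x$, with $0\notin\partial^0f(x)$. Then $0\notin\Gamma f(x)$. Moreover, every zero of $h=f'(x;\cdot)$ on the unit circle is isolated, and $h$ changes sign there.*

**Proof.** Take $x=0$. There is $\varepsilon>0$ such that all elements of $\partial^0f(y)$ have norm at least $2\varepsilon$ for $y$ near $0$.

If $h(u)\ne0$, then $0\notin\Gamma_u$. Suppose that $h(u)=0$, and write points as $(s,t)=su+tu^\perp$. By semismoothness, $|\partial f/\partial s|\le\varepsilon$ on a small triangle
$$T=\{0<s<\delta,\ |t|<\delta s\}.$$
Hence $f$ is $\varepsilon$-Lipschitz in $s$ on $T$.

If $(s_0,t_0)\in T$ and $t_0$ were a local minimizer of $f(s_0,\cdot)$, then $(s_0,t_0)$ would be a local minimizer of $f(s,t)+\varepsilon|s-s_0|$. The sum rule for limiting subgradients [9, corollary 10.9] would give an element of $\partial f(s_0,t_0)$ of norm at most $\varepsilon$, which is excluded. Local maximizers are excluded in the same way.

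Each function $f(s,\cdot)$ is thus strictly monotone in $T$. The sense is the same for all $s$, because $f(s,\delta s/2)-f(s,0)$ is continuous and never zero. Say that it is increasing. Since $|\nabla f|\ge2\varepsilon$, we obtain $\partial f/\partial t\ge\varepsilon$ on $T$. Therefore $0\notin\Gamma_u$. Rescaling shows that $t\mapsto h(u+tu^\perp)$ increases at rate at least $\varepsilon$ for $|t|<\delta$. □

**4.3. Theorem.** *If $f:\mathbb R^2\to\mathbb R$ is locally Lipschitz and semismooth at $x$, then*
$$\partial_{\rm mol}f(x)=\partial_{\rm sm}f(x)=\partial^0f(x)\cup Sf(x).$$
*For each $g$ outside this set there is a $C^\infty$ mollifier whose dilations $\psi$ satisfy $g\notin\partial_\psi f(x)$.*

**Proof.** In view of proposition 2.3, it suffices to construct the mollifier when $g\notin\partial^0f(x)\cup Sf(x)$. We may take $g=0$.

By lemma 4.2, $0\notin\Gamma f(x)$, and $h$ has a finite even number of zeros on the circle, with a change of sign at each. If there were none, $x$ would be a local minimizer or maximizer and $0\in\partial^0f(x)$. If there were four or more, we would have $0\in Sf(x)$. So there are exactly two.

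Let $e$ be the midpoint of the arc where $h>0$. Then $-e$ is the midpoint of the arc where $h<0$, and each half circle from $-e$ to $e$ contains exactly one zero. Radial projection maps any line $y+\mathbb Re$ not through the origin bijectively onto one of these open half circles. The sign condition of theorem 4.1 therefore holds on these lines, and it clearly holds on $\mathbb Re$. □

**4.4. Example.** Nesterov's function
$$f(x)=\tfrac14|x_1-1|+\big|x_2-2|x_1|+1\big|$$
has a Clarke stationary point $\bar x=(0,-1)$ that is not a local minimizer [5]. There $h(y)=-y_1/4+|y_2-2|y_1||$. This function vanishes only on the two rays $y_2=(2\pm\frac14)y_1\geq0$. Near any nonzero point of these rays it is linear with nonzero gradient, so $0\notin\Gamma f(\bar x)$. As in the preceding proof, some mollifier gives $0\notin\partial_\psi f(\bar x)$.

The Steklov mollifier does not. Let $H$ be the convolution of $h$ with the uniform density on $[-1,1]^2$. A computation of areas gives
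$$\nabla H\big(\tfrac12,\,4-2\sqrt2\big)=\big(4\sqrt2-\tfrac{21}4,\,0\big),$$
whose first component is positive. Since $H$ is convex in $y_2$ and coercive on the half-plane $y_1\le\frac12$, its minimum over that half-plane is attained in the interior. By scaling, the Steklov averages of $f$ have local minimizers converging to $\bar x$. □

## 5. Obstructions to convolution

The counterexamples rest on two planar functions that place incompatible demands on the mollifier. Let $a(t)=\max\{-t,4t\}$ and $b(t)=\max\{-2t,3t\}$. For $p=(p_1,p_2)$ put
$$h_+(p)=a(p_1)+8a(p_2)-b(p_1-p_2),\qquad h_-(p_1,p_2)=h_+(p_2,p_1),$$
$$\ell(p)=p_1+p_2,\qquad d_\pm=h_\pm-\ell .$$
Fix $M$ with $|d_\pm(p)|\le M|p|$.

**5.1. Lemma.** *There is a constant $C$ such that, for every mollifier $\varphi$ on $\mathbb R^2$ supported in $\rho\mathbb B$ and every $|\gamma|\le1/4$, at least one of the two functions $h_\pm\star\varphi-\langle\gamma,\cdot\rangle$ has a local minimizer in $C\rho\mathbb B$.*

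**Proof.** Let $Z$ be a random vector with density $\varphi$, and put $A_i(t)=E\,a(t-Z_i)$. These are convex $C^1$ functions whose derivatives pass from $-1$ to $4$ on $[-\rho,\rho]$. Choose $p^0\in[-\rho,\rho]^2$ with
$$A_1'(p^0_1)=A_2'(p^0_2)=(\gamma_1+\gamma_2)/9 .$$
Exchanging the coordinates if necessary, which exchanges $h_+$ and $h_-$, we may assume that $Z_1-Z_2<p_1^0-p_2^0$ with probability at least $1/2$. Consider
$$H(p)=(h_+\star\varphi)(p)-\langle\gamma,p\rangle=A_1(p_1)+8A_2(p_2)-E\,b(p_1-p_2-Z_1+Z_2)-\langle\gamma,p\rangle$$
on the half-plane $\Pi=\{p_1-p_2\ge p_1^0-p_2^0\}$.

On the boundary line of $\Pi$ the term involving $b$ is constant. So $H$ is convex there, and its derivative along the line vanishes at $p^0$. Thus $p^0$ minimizes $H$ on this line. On the other hand,
$$\frac{\partial H}{\partial p_1}(p^0)\le\frac{\gamma_1+\gamma_2}9-\frac{3-2}2-\gamma_1<0 ,$$
so $H$ takes smaller values in the interior of $\Pi$.

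At $(1,1)$, $(1,0)$, $(0,-1)$, $(-1,-1)$ the function $h_+$ takes the values $36,1,5,9$, and it is linear on the sectors between them. Hence $h_+(p)\ge|p|$ when $p_1\ge p_2$. It follows that
$$H(p)\ge H(p^0)+\tfrac34|p-p^0|-C_0\rho\quad\text{on }\Pi,$$
with an absolute constant $C_0$. So $H$ attains its minimum over $\Pi$ at an interior point within $4C_0\rho/3$ of $p^0$. □

Call a set $\{\langle\cdot,v\rangle\ge\varepsilon\}\subset\mathbb R^2$ with $|v|=1$ an *$\varepsilon$-half-plane*. Outside the closed sector $\{p_2\le p_1\le0\}$, the first component of $\nabla h_+$ is at least $1$. On $\{p_2<0\}$, the values of $\nabla h_+$ are $(1,-5)$, $(-4,-5)$ and $(1,-10)$. These vectors and $\nabla\ell=(1,1)$ all have inner product at least $1$ with $(9,-8)$, whose norm is less than $13$. By symmetry, for either fixed sign,
$$\text{near each }p\ne0,\ \ \nabla h_\pm\text{ and }\nabla\ell\text{ lie in a common }\tfrac1{13}\text{-half-plane.}\tag{5.1}$$

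In what follows $p$ denotes the first two coordinates of $\mathbb R^n$.

**5.2. Lemma.** *Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz and $0<\varepsilon\le1$. Suppose that each point where $f\ne\ell$ has a neighborhood on which $\nabla_pf$ and $\nabla\ell$ lie almost everywhere in a common $\varepsilon$-half-plane. Then $f$ is a uniform limit of $C^\infty$ functions $f^k$ with $|\nabla f^k|\ge\varepsilon$ on $\mathbb B$.*

**Proof.** Let $T_k(t)=\operatorname{sgn}(t)\max\{|t|-1/k,0\}$ and $F_k=\ell+T_k(f-\ell)$. Then $|F_k-f|\le1/k$. Near any point where $f=\ell$ one has $F_k=\ell$, and almost everywhere $\nabla_pF_k$ equals either $\nabla\ell$ or $\nabla_pf$. So *every* point has a neighborhood on which $\nabla_pF_k$ lies almost everywhere in one $\varepsilon$-half-plane. By compactness, the convolution of $F_k$ with a $C^\infty$ mollifier of small enough support has the required properties. □

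**5.3. Theorem.** *For every $n\ge3$ there are a positively homogeneous piecewise linear function $f:\mathbb R^n\to\mathbb R$ and a constant $K$ such that:*

(i) *$f$ is a uniform limit of $C^\infty$ functions $f^k$ with $|\nabla f^k|\ge1/13$ on $\mathbb B$;*

(ii) *for every $\rho>0$ and every mollifier supported in $\rho\mathbb B$, the averaged function has a (nonstrict) local minimizer in $K\rho\mathbb B$.*

*In particular, $0\in\partial_{\rm mol}f(0)\setminus\partial_{\rm sm}f(0)$.*

**Proof.** Let $z$ be the third coordinate; $f$ will not depend on the later ones. With med denoting the median of three numbers, put
$$f(p,z)=\ell(p)+\operatorname{med}\big\{-|z|,\ d_{\operatorname{sgn}z}(p),\ |z|\big\},\qquad f(p,0)=\ell(p).$$
This function is continuous, piecewise linear and positively homogeneous. At a point where $f\ne\ell$, both $p$ and $z$ are nonzero, and nearby $\nabla_pf$ equals $\nabla\ell$ or $\nabla h_{\operatorname{sgn}z}$ almost everywhere. So (i) follows from (5.1) and lemma 5.2.

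On the cones $\pm z\ge M|p|$ one has $f(p,z)=h_\pm(p)$. Given a mollifier supported in $\rho\mathbb B$, let $\varphi$ be its marginal in $p$. The averaged function equals $(h_\pm\star\varphi)(p)$ on the open sets
$$|p|<(C+1)\rho,\qquad \pm z>\big(M(C+2)+1\big)\rho .$$
The *same* marginal occurs for both signs. Lemma 5.1 with $\gamma=0$ therefore gives a half-line of local minimizers in one of these sets, which proves (ii). □

Repeating the construction makes the difference between the two intersections contain a ball.

**5.4. Theorem.** *In each of the following classes there is a Lipschitz function $f$ for which $\partial_{\rm mol}f(0)\setminus\partial_{\rm sm}f(0)$ contains all $g$ with $|g|<1/26$:*

(i) *functions on $\mathbb R^2$ that are differentiable at $0$;*

(ii) *functions on $\mathbb R^3$ that are positively homogeneous, hence semismooth at $0$.*

**Proof.** Let $\chi(t)=\operatorname{med}\{0,\,-(\log t)/(26M),\,1\}$ for $t>0$, let $\chi(0)=1$, and put $B_\pm(p)=\chi(|p|)d_\pm(p)$. The functions $B_\pm$ are Lipschitz, equal $d_\pm$ near $0$, and vanish for $|p|\ge1$. Since $|t\chi'(t)|\le1/(26M)$, the vector $\nabla\ell+\nabla B_\pm$ lies almost everywhere within $1/26$ of the segment $[\nabla\ell,\nabla h_\pm]$.

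Both functions below are obtained by adding to $\ell$ uniformly Lipschitz terms built from $B_\pm$, which are nonzero on disjoint open sets. They are therefore Lipschitz, and by (5.1) they satisfy the hypothesis of lemma 5.2 with $\varepsilon=1/26$. So $\partial_{\rm sm}f(0)$ contains no vector of norm less than $1/26$. It remains to show that $\frac14\mathbb B\subset\partial_\psi f(0)$ for every mollifier sequence $\psi$.

(i) For $j\ge1$ let $c_j=(2^{-j},0)$ and $r_j=4^{-j-1}$, and let the signs $\sigma_j$ alternate. Put
$$f(p)=\ell(p)+\sum_jr_jB_{\sigma_j}\big((p-c_j)/r_j\big).$$
Then $f(p)=\ell(p)+O(|p|^2)$, so $f$ is differentiable at $0$. Near $c_j$ it equals $h_{\sigma_j}(p-c_j)+\ell(c_j)$. Let $|\gamma|\le1/4$. For each $j$ and all large $\nu$, lemma 5.1 shows that $\nabla(f\star\psi^\nu)$ takes the value $\gamma$ within $C\rho_\nu$ of $c_j$ or of $c_{j+1}$. Hence $\gamma\in\partial_\psi f(0)$.

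(ii) Choose disjoint discs $c_j+r_j\mathbb B$ in a bounded part of the plane, whose centers accumulate at every point of $[-1,1]\times\{0\}$. Put $f(p,0)=\ell(p)$ and
$$f(p,z)=\ell(p)+\sum_jr_j|z|\,B_{\operatorname{sgn}z}\Big(\frac{p-zc_j}{r_j|z|}\Big),\qquad z\ne0 .$$
On a double cone around the line $\mathbb R(c_j,1)$, this function equals $h_{\operatorname{sgn}z}(p-zc_j)+z\ell(c_j)$. Fix $j$ and argue as in theorem 5.3, taking for $\varphi$ the image of $\psi^\nu$ under $(p,z)\mapsto p-zc_j$. We obtain
$$\big(\gamma,\ \ell(c_j)-\langle\gamma,c_j\rangle\big)\in\partial_\psi f(0)\quad\text{for }|\gamma|\le1/4 .$$
Being closed, $\partial_\psi f(0)$ contains all vectors $(\gamma,(1-\gamma_1)t)$ with $|\gamma|\le1/4$ and $|t|\le1$. These cover $\frac14\mathbb B$. □

## 6. Consequences for minimization procedures

Method 5.2 of [4] accepts points $x^\nu$ at which $\nabla(f\star\psi^\nu)(x^\nu)\to0$. For a semismooth function of two variables, theorem 4.3 says that a given point $x$ can be ruled out as a cluster point of all such sequences, by a choice of mollifier, exactly when $0\notin\partial^0f(x)\cup Sf(x)$. No other smoothing rules out more.

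This choice has to depend on the function and the point. Each of $h_+$ and $h_-$ has exactly two zeros on the circle, with a change of sign at each, and $0\notin\Gamma h_\pm(0)$ by (5.1). So the origin can be ruled out for either function. By lemma 5.1, no mollifier sequence does so for both.

For the function of theorem 5.3, no choice of mollifiers helps, even if their shape varies with $\nu$. Nor does it help to require that each $x^\nu$ be a local minimizer of the averaged function. The false stationary point is removed only by leaving the class of convolutions, for instance by the thresholding in lemma 5.2.

For $n\ge3$ we have not obtained a formula for $\partial_{\rm mol}f(x)$. For piecewise linear functions, theorem 3.4 reduces its determination, up to a set of lower dimension, to a decision about each of finitely many polyhedral regions. We leave open whether, in three variables, one of these regions can lie in $\partial_{\rm mol}f(x)\setminus\partial_{\rm sm}f(x)$.
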